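# A short proof of adaptation over parametric families of symmetric linear estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beran (2007) studied families of symmetric linear estimators that are uniformly bounded and are either finite or indexed, with bounded derivatives, by a cube of fixed dimension. For independent, identically distributed errors with four moments, bounded average squared signal and an $L_1$-consistent variance estimator, he proved that loss and estimated risk approach risk uniformly as the regression dimension $p$ grows. Minimizing estimated risk then attains the best risk in the family asymptotically. This note gives a short, elementary proof. Subtracting an independent copy from a quadratic form leaves a sum whose terms, after truncation, are orthogonal by symmetry. No variance formula for quadratic forms, weak convergence theory or uniform integrability is needed. The proof uses only two error moments, and it extends to bounded compact families whose metric entropy in operator norm is $o(p)$.

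*MSC:* Primary 62G08; secondary 62G20

*Keywords:* Estimated risk; Mallows' criterion; Quadratic form; Symmetrization; Linear model

## 1. Introduction

Suppose that we observe
$$y=\eta+e,\qquad \eta=X\beta, \tag{1.1}$$
where $X$ is a known $n\times p$ matrix of rank $p$. The errors $e_1,\dots,e_n$ are independent draws from a fixed distribution with mean zero and finite variance $\sigma^2$. An estimator $\hat\eta$ is judged by its loss $L(\hat\eta,\eta)=p^{-1}|\hat\eta-\eta|^2$ and its risk $R(\hat\eta,\eta,\sigma^2)=EL(\hat\eta,\eta)$.

Put $U=X(X'X)^{-1/2}$, so that $U'U=I_p$. Nonrandom symmetric $p\times p$ matrices $S(t)$ define the candidate estimators
$$\hat\eta(t)=US(t)U'y,\qquad t\in N. \tag{1.2}$$

**Remark.** Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\rho$ is the operator norm. For a random vector $x$, we write $\|x\|=(E|x|^2)^{1/2}$. Limits are taken as $p\to\infty$, with $n\ge p$ arbitrary. The notation suppresses dependence on $p$ and $n$.

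**Example 1.** *Several quadratic penalties.* Fix $\lambda>0$ and let $P_1,\dots,P_k$ be positive semidefinite with $\rho(P_i)\le1$. Penalized least squares leads to
$$S(t)=\Big(I_p+\lambda\sum_{i=1}^k t_iP_i\Big)^{-1},\qquad t\in[0,1]^k.$$
The penalties need not commute, so the eigenvectors of $S(t)$ may vary with $t$.

**Example 2.** *Coordinate submodels.* Take $S(t)=\operatorname{diag}(t)$, with $t$ ranging over a subset $N$ of $\{0,1\}^p$.

Beran (2007) gave conditions under which choosing $t$ by the criterion of Mallows (1973) is asymptotically as good as choosing it with knowledge of the risk. His proof has three stages. It expands the error of the estimated risk into linear and quadratic parts and computes their variances, using the kurtosis. It next obtains uniformity in $t$ from stochastic equicontinuity and weak convergence in $C([0,1]^k)$. It finally passes to $L_1$ convergence through another variance calculation, Vitali's theorem and uniform integrability. A parallel argument treats the loss.

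The proof given here rests on three observations.

- Apart from a term involving the variance estimator, loss and estimated risk are the same quadratic form $x'Qx$, evaluated at two affine functions $x$ of $e$.
- If $x^*$ is built in the same way from an independent copy $e^*$, then $x'Qx-x^{*\prime}Qx^*=(x-x^*)'Q(x+x^*)$.
- Exchanging $e_i$ with $e_i^*$ reverses the sign of $e_i-e_i^*$ and leaves $x+x^*$ unchanged. The difference therefore behaves like a linear form in random signs.

The outcome is one finite-sample $L_1$ inequality, which replaces all three stages for both loss and estimated risk.

Several lines of earlier work are relevant. Li (1987), Kneip (1994) and Arlot and Bach (2009) study selection among linear estimators under other assumptions. The finite cover used below is the classical device behind the uniform convergence theorems of Newey (1991) and Andrews (1992). Those theorems can replace Beran's second stage, but they take pointwise convergence as an input and do not give convergence in $L_1$. The uniform inequalities for quadratic forms of Adamczak (2015) and Dicker and Erdogdu (2017) require sub-Gaussian tails, so they do not cover Beran's model. For a single quadratic form, a law of large numbers is known under Lindeberg's condition; see Yaskov (2015).

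Exchanging observations with an independent copy is the symmetrization of Vapnik and Chervonenkis (1971). Factoring a difference of quadratic forms is standard for normal vectors, whose sum and difference are independent; Bednorz et al. (2026) is a recent instance. For other distributions, the usual proofs treat diagonal and off-diagonal terms separately (Rudelson and Vershynin, 2013; Ziemann, 2025). We claim none of these devices as new. The simplification comes from combining the factorization with the exchange, which removes the need for normality and for any expansion of the form.

## 2. Adaptation through estimated risk

Let $\xi=U'\eta$ and $z=U'y=\xi+U'e$. Then $\eta=U\xi$, $|\xi|=|\eta|$ and $Ezz'=\xi\xi'+\sigma^2I_p$. Writing $S$ for $S(t)$, the loss and risk of a candidate are
$$L(\hat\eta(t),\eta)=p^{-1}|Sz-\xi|^2,\qquad r(t)=p^{-1}\big[\sigma^2\operatorname{tr}(S^2)+|(I_p-S)\xi|^2\big]. \tag{2.1}$$
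Given a variance estimator $\hat\sigma^2$, the estimated risk is
$$\begin{aligned}\hat r(t)&=p^{-1}\big[\hat\sigma^2\operatorname{tr}(S^2)+\operatorname{tr}\{(I_p-S)^2(zz'-\hat\sigma^2I_p)\}\big]\\&=p^{-1}\big[|Sz-z|^2+\hat\sigma^2\operatorname{tr}(2S-I_p)\big].\end{aligned} \tag{2.2}$$
The first line shows that $\hat r(t)$ becomes unbiased for $r(t)$ when $\sigma^2$ replaces $\hat\sigma^2$. Let $\hat t$ be any measurable minimizer of $\hat r$ over $N$, and let $\tilde t$ minimize $r$ over $N$.

The assumptions are those of Beran (2007), except that A2 omits his fourth moment condition.

**A1.** The norms $\rho[S(t)]$ are bounded uniformly in $t$ and $p$. Either $N$ has a fixed finite cardinality, or $N=[0,1]^k$ with $k$ fixed. In the second case $S$ is continuous on $N$ and differentiable in its interior, where the norms $\rho[\partial S(t)/\partial t_i]$ are bounded uniformly in $i$, $t$ and $p$.

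**A2.** The data follow (1.1), with independent, identically distributed errors of mean zero and finite variance $\sigma^2>0$.

**A3.** For each finite $a>0$ and $\sigma^2>0$,
$$\lim_{p\to\infty}\ \sup_{p^{-1}|\eta|^2\le a}E|\hat\sigma^2-\sigma^2|=0.$$

The next two statements are Beran's Theorems 1 and 2 under these assumptions.

**Theorem 1.** *Assume A1–A3 and fix a finite $a>0$. For both $W(t)=L(\hat\eta(t),\eta)$ and $W(t)=\hat r(t)$,*
$$\lim_{p\to\infty}\ \sup_{p^{-1}|\eta|^2\le a}E\Big[\sup_{t\in N}|W(t)-r(t)|\Big]=0. \tag{2.3}$$

Because the supremum over $t$ is inside the expectation, the approximation survives a data-based choice of $t$.

**Theorem 2.** *Assume A1–A3 and fix a finite $a>0$. Then*
$$\lim_{p\to\infty}\ \sup_{p^{-1}|\eta|^2\le a}\big|R(\hat\eta(\hat t),\eta,\sigma^2)-r(\tilde t)\big|=0. \tag{2.4}$$
*In addition, for both $Y=L(\hat\eta(\hat t),\eta)$ and $Y=R(\hat\eta(\hat t),\eta,\sigma^2)$,*
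$$\lim_{p\to\infty}\ \sup_{p^{-1}|\eta|^2\le a}E|\hat r(\hat t)-Y|=0. \tag{2.5}$$

Thus the selected estimator matches the best candidate asymptotically, and the minimized criterion estimates its performance. Sharpening one step of the proof admits much larger families. This extension is not needed for Theorems 1 and 2.

**Theorem 3.** *Assume A2 and A3, and allow $N$ to depend on $p$. Suppose that the sets $\{S(t):t\in N\}$ are compact and are bounded in $\rho$ uniformly in $p$. Let $m_p(\delta)$ be the least number of members needed to approximate every member within $\delta$ in $\rho$. If $\log m_p(\delta)=o(p)$ for every $\delta>0$, then (2.3)–(2.5) hold for every finite $a>0$.*

**Example 1** (*continued*). As Beran observed, $\rho(S)\le1$ and $\partial S/\partial t_i=-\lambda SP_iS$ has norm at most $\lambda$. Hence A1 holds for fixed $k$. A regular grid gives $m_p(\delta)\le\lceil k\lambda/\delta\rceil^k$, so Theorem 3 lets the number of penalties grow, provided that $k\log k=o(p)$.

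**Example 2** (*continued*). Theorem 3 covers any collection of $\exp\{o(p)\}$ submodels. Its entropy condition cannot be relaxed to $O(p)$. To see this, take all $2^p$ submodels, normal errors, $\eta=0$ and any $\hat\sigma^2$ satisfying A3. Then $r(\tilde t)=0$. By (2.2), $\hat t_i=1$ whenever $z_i^2>2\hat\sigma^2$, so
$$R(\hat\eta(\hat t),0,\sigma^2)\ge4\sigma^2\big[\mathrm P(z_1^2>4\sigma^2)-\mathrm P(\hat\sigma^2>2\sigma^2)\big].$$
The right side has a positive limit, and (2.4) fails.

## 3. Proofs

### 3.1. An inequality for quadratic forms

Let $e^*$ be an independent copy of $e$, put $d=e-e^*$, and define
$$\tau(c)=\big(E[d_1^2\,1\{|d_1|>c\}]\big)^{1/2}.$$
Since $Ed_1^2=2\sigma^2$ is finite, $\tau(c)\to0$ as $c\to\infty$.

**Proposition 1.** *Let $x=\mu+Ve$, where $e$ is as in A2 and the vector $\mu$ and matrix $V$ are nonrandom. Let $\mathcal Q$ be a set of nonrandom symmetric matrices with $\rho(Q)\le1$, each within $\rho$-distance $\delta\ge0$ of one of $Q_1,\dots,Q_m\in\mathcal Q$. Then, for every $c>0$,*
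$$E\sup_{Q\in\mathcal Q}|x'Qx-E(x'Qx)|\le2\|x\|\Big[c\sqrt m\,\rho(V)+\{2\sigma\delta+\tau(c)\}|V|\Big]. \tag{3.1}$$

**Proof.** Put $x^*=\mu+Ve^*$ and $s=x+x^*$, so that $\|s\|\le2\|x\|$. Because $Q$ is symmetric,
$$x'Qx-x^{*\prime}Qx^*=(Vd)'Qs.$$
The conditional expectation of this quantity given $e$ is $x'Qx-E(x'Qx)$. By Jensen's inequality, the left side of (3.1) is at most $E\sup_Q|(Vd)'Qs|$.

Let $b_i=d_i1\{|d_i|\le c\}$ and $Z_j=(Vb)'Q_js$. Replacing first $d$ by $b$, and then $Q$ by the nearest $Q_j$, gives
$$\sup_{Q\in\mathcal Q}|(Vd)'Qs|\le\max_j|Z_j|+\delta\,|Vb|\,|s|+|V(d-b)|\,|s|. \tag{3.2}$$
Each of $b$ and $d-b$ has independent, identically and symmetrically distributed components. Hence $\|Vb\|\le2\sigma|V|$ and $\|V(d-b)\|=\tau(c)|V|$. By the Cauchy–Schwarz inequality, the last two terms of (3.2) have total expectation at most $\{2\sigma\delta+\tau(c)\}|V|\,\|s\|$.

Fix $j$ and write $Z_j=\sum_ib_ig_i$, where $g=V'Q_js$. Exchanging $e_i$ with $e_i^*$ preserves the distribution of $(e,e^*)$. It reverses the sign of $b_i$ and changes neither $g$ nor any other component of $b$. The square-integrable terms $b_ig_i$ are therefore orthogonal, and
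$$EZ_j^2=\sum_iE(b_i^2g_i^2)\le c^2\|g\|^2\le c^2\rho^2(V)\|s\|^2.$$
Consequently,
$$E\max_j|Z_j|\le\Big(\sum_jEZ_j^2\Big)^{1/2}\le c\sqrt m\,\rho(V)\|s\|. \tag{3.3}$$
Taking expectations in (3.2) proves (3.1). □

### 3.2. The adaptation theorems

**Proof of Theorem 1.** Choose $K$, independent of $p$, that bounds $1+\rho[S(t)]$ and, when $N$ is the cube, every $\rho[\partial S(t)/\partial t_i]$. Set $v=\xi$ if $W$ is the loss and $v=z$ if $W=\hat r$. Let $F(t)=p^{-1}|S(t)z-v|^2$. By (2.1), (2.2) and the bound $p^{-1}|\operatorname{tr}(2S-I_p)|\le2K$,
$$|W(t)-r(t)|\le|F(t)-EF(t)|+2K|\hat\sigma^2-\sigma^2|.$$

We have $F(t)=K^2p^{-1}x'Q(t)x$, where
$$x=\begin{pmatrix}z\\ v\end{pmatrix},\qquad A(t)=K^{-1}[\,S(t),\,-I_p\,],\qquad Q(t)=A(t)'A(t).$$
Here $x=Ex+Ve$, with $V=[U,0]'$ or $V=[U,U]'$. In both cases, if $p^{-1}|\eta|^2\le a$, then
$$\rho^2(V)\le2,\qquad |V|^2\le2p,\qquad \|x\|^2\le2p(a+\sigma^2).$$
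Since $\rho[A(t)]\le1$, we also have $\rho[Q(t)]\le1$ and
$$\rho[Q(t)-Q(u)]\le2\rho[A(t)-A(u)]=2K^{-1}\rho[S(t)-S(u)]. \tag{3.4}$$

If $N$ is finite, let $m$ be its cardinality and take $\delta=0$. If $N=[0,1]^k$, divide it into $m=q^k$ cubes of side $1/q$. When $t$ lies in the cube with centre $u$, the mean value inequality gives
$$\rho[S(t)-S(u)]\le K\sum_i|t_i-u_i|\le \frac{Kk}{2q}.$$
By (3.4), the centres provide a cover with $\delta=k/q$. In either case, Proposition 1 yields
$$E\sup_{t\in N}|W(t)-r(t)|\le4K^2\sqrt{a+\sigma^2}\,\Big[c\sqrt{m/p}+2\sigma\delta+\tau(c)\Big]+2K\,E|\hat\sigma^2-\sigma^2|. \tag{3.5}$$
Take the supremum over $p^{-1}|\eta|^2\le a$ and let $p\to\infty$, using A3. Then let $c$ and $q$ tend to infinity. □

**Proof of Theorem 2.** Put
$$D=\sup_{t\in N}|\hat r(t)-r(t)|+\sup_{t\in N}|L(\hat\eta(t),\eta)-r(t)|.$$
The minima of two functions differ by at most their uniform distance, so $|\hat r(\hat t)-r(\tilde t)|\le D$. The triangle inequality gives $|\hat r(\hat t)-L(\hat\eta(\hat t),\eta)|\le D$. It follows that
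$$|R(\hat\eta(\hat t),\eta,\sigma^2)-r(\tilde t)|\le2ED,\qquad E|\hat r(\hat t)-R(\hat\eta(\hat t),\eta,\sigma^2)|\le3ED.$$
By (2.3), $ED\to0$ uniformly over $p^{-1}|\eta|^2\le a$. □

### 3.3. Larger families

**Proof of Theorem 3.** We improve (3.3) by the standard exponential bound for a maximum. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs, independent of $(e,e^*)$. Exchanging $e_i$ with $e_i^*$ whenever $\varepsilon_i=-1$ shows that the $Z_j$ have the same joint distribution as
$$Z_j^\circ=\sum_i\varepsilon_i\,b_i\,(V'Q_js)_i,\qquad 1\le j\le m.$$
In each sum, the vector of coefficients of the signs has length at most $h=c\rho(V)|s|$. Write $E_\varepsilon$ for expectation over the signs alone. Jensen's inequality and $\cosh u\le\exp(u^2/2)$ give, for $\theta>0$,
$$\exp\Big(\theta E_\varepsilon\max_j|Z_j^\circ|\Big)\le\sum_j2E_\varepsilon\cosh(\theta Z_j^\circ)\le2m\exp(\theta^2h^2/2).$$
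Taking logarithms and optimizing over $\theta$ yields $E_\varepsilon\max_j|Z_j^\circ|\le h\sqrt{2\log(2m)}$. Hence $2\log(2m)$ may replace $m$ in the final bound of (3.3), and therefore in (3.1) and (3.5).

By (3.4) and $K\ge1$, we may take $m=m_p(\delta/2)$. Letting $p\to\infty$, and then $\delta\to0$ and $c\to\infty$, proves (2.3). The proof of Theorem 2 uses only (2.3), so it applies unchanged. □

**Remark.** The usual variance estimator does not need a fourth moment either. For $n>p$, let $\hat\sigma^2=(n-p)^{-1}|(I_n-UU')y|^2$. Proposition 1, with $\mu=0$, $V=I_n-UU'$ and $\mathcal Q=\{I_n\}$, gives
$$E|\hat\sigma^2-\sigma^2|\le2\sigma\big[c(n-p)^{-1/2}+\tau(c)\big].$$
For this estimator, A3 thus follows from A2 whenever $n-p\to\infty$.
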